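# Size-Independent Global Certificates for Distributed Model Predictive Control on Compact Manifolds: A Dimension Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks on which networks a formation can reach its target from an arbitrary common configuration, under hard constraints between neighbors, in a time that does not grow with the network. Such a maneuver is the feasible warm start that non-iterative distributed model predictive control (DMPC) takes as given. The agents are fully actuated on a closed manifold $M$, start at rest close to one another, and exchange messages once per sample over a known graph. Let $k$ be the first degree with $\pi_k(M)\neq0$. We prove that size-independent maneuvers exist for every constraint tolerance if the product of the network family with the time axis has asymptotic dimension at most $k$. We prove the converse, against all deterministic controllers, in two cases: when $k=1$, and when $\pi_k(M)$ is infinite and the family has finite asymptotic dimension. The criterion is therefore exact for the attitude of spacecraft formations with a minimum separation and a maximum link length. On a box-shaped array with a fixed tolerance, the optimal time has the order of the longest side if agents know only rotation matrices, and of the shortest side if they also carry consistent quaternion signs.

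## 1. Introduction

Non-iterative DMPC keeps coupled constraints satisfied by passing a feasible plan from one sample to the next [1, 2]. Zhang, Liu, Xu and Yang [3] carry this out for parallel updates on manifolds with $\mathrm{SO}(3)$ factors, including a hard relative-attitude constraint. Their guarantees have two restrictions. A jointly feasible warm start must be supplied, and all predictions stay in one chart around the target.

The two restrictions have a common source. No continuous feedback stabilizes an attitude globally [4]. A single body avoids this obstruction by a discrete choice of which way to turn [5]. In a constrained formation, neighbors must make compatible choices. A leader can choose for everyone, but its decision needs a time proportional to the diameter to reach all agents. We determine when the choices can be made locally.

The answer compares an invariant of the manifold with an invariant of the network. The first is the lowest degree $k$ of a nonzero homotopy group. The second is Gromov's asymptotic dimension [6], which measures how many bounded clusters must meet when the network is partitioned.

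The paper makes three contributions, all for fully actuated agents that start at rest and communicate synchronously.

1. We construct a certified warm start from a partition of the space-time graph $G\boxtimes\mathbb Z$ (Theorem 1). If these graphs have asymptotic dimension at most $k$, then the communication radius, horizon and initial tolerance are independent of network size.
2. We prove the converse by extracting such a partition from an arbitrary, possibly discontinuous, controller (Theorems 2 and 3). For $k\ge2$ this needs $\pi_k(M)$ infinite and a family of finite asymptotic dimension. It covers spheres and all compact simply connected Lie groups.
3. We obtain settling times of optimal order on arrays for every closed manifold, and on graphs excluding a minor when $k\ge3$. For spacecraft on two-dimensional networks we give a closed-form planner in which each cluster broadcasts one bit.

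The results concern scaling. The constants are not optimized, and no numerical performance is claimed.

## 2. Setting and Network Widths

### 2.1 Notation and the manifold invariant

Let $M\subset\mathbb R^\nu$ be a smooth closed connected manifold of positive dimension, with target $e\in M$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Products of metric spaces carry the maximum metric. Fix $r>0$ such that the nearest-point projection $\Pi$ onto $M$ is defined and Lipschitz on the *tube* of points within distance $r$ of $M$.

Since $M$ is not contractible, there is a least $k\ge1$ with $\pi_k(M)\ne0$. Fix a Lipschitz map $Q:\mathbb R^k\to M$ that equals $e$ outside $(-1,1)^k$ and represents a nonzero class.

If $k\ge2$ and $\pi_k(M)$ is infinite, the finitely generated group $\pi_k(M)\cong H_k(M;\mathbb Z)$ has a direct summand $\mathbb Z$. In that case we let $Q$ generate this summand, and fix $\alpha\in H^k(M;\mathbb Z)$ with value $1$ on $Q$.

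The letters $c,C$ denote positive constants. Unless stated otherwise, they depend only on these data, on $v,\bar v$ below, and on the integer dimension parameters of the statement.

### 2.2 Agent motion and distributed controllers

The graph $G=(V,E)$ is finite and connected, with hop distance $\operatorname{dist}$ and closed balls $B(i,s)$. Agent $i$ has configuration $q_i(t)\in M$ at sample $t$. A motion is *admissible* if it obeys the agent's dynamics and its local state and input constraints.

**Assumption 1.** There are $0<v\le\bar v<r$ with the following properties. Every admissible motion has steps $|q_i(t+1)-q_i(t)|\le\bar v$. Starting from rest, every sequence with steps at most $v$ is admissible. An agent is at rest after a step of length zero.

Assumption 1 holds throughout, and Section 5 verifies it for rigid bodies. The coupling constraint is
$$|q_i(t)-q_j(t)|\le\theta\quad(ij\in E),\qquad 0<\theta\le\theta_0:=(r-\bar v)/k. \tag{1}$$

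A *controller* is deterministic and exchanges messages with neighbors once per sample. It may be designed offline for $G$, may be discontinuous, and may use unlimited memory, computation and message length. The lower bounds use only *locality*: $q_i(t)$ is determined by the initial configurations in $B(i,t)$.

**Definition 1.** Let $0<\delta\le\theta$, and let $T\ge1$ be an integer. A *$(\theta,\delta,T)$-controller* has two properties.

- If all agents start at rest at $e$, they stay there.
- If all agents start at rest with $|q_i(0)-q_j(0)|\le\delta$ for all $i,j\in V$, then their motions are admissible, (1) holds for $0\le t\le T$, and $|q_i(T)-e|\le\bar v$ for all $i$.

A family $\mathcal G$ of graphs is *scalable* if, for every $\theta\in(0,\theta_0]$, there are $\delta$ and $T$ such that every $G\in\mathcal G$ has a $(\theta,\delta,T)$-controller.

The common initial configuration can be anywhere on $M$. The quantifiers are those of string stability [7], with a uniform settling time added. We write $T^\star(G,\theta)$ for the least $T$ attainable on $G$ with some $\delta>0$.

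### 2.3 Widths and asymptotic dimension

For a graph $Y$, let $W_m(Y,s)$ be the least $D$ for which the vertices can be partitioned so that

- every part has diameter at most $D$ in the metric of $Y$, and
- every ball of radius $s$ meets at most $m$ parts.

Scales are positive integers, rounded up where necessary. A family has $\operatorname{asdim}\mathcal G\le n$ if $\sup_{G\in\mathcal G}W_{n+1}(G,s)<\infty$ for every $s$. The basic example is the staggered brick partition of $\mathbb R^n$. Its pieces have diameter $O(s)$, and a ball of radius $s$ meets at most $n+1$ of them.

The *space-time graph* $G\boxtimes\mathbb Z$ has vertex set $V\times\mathbb Z$ and distance $\max\{\operatorname{dist}(i,j),|t-t'|\}$. We write $\mathcal G\boxtimes\mathbb Z$ for the family of these graphs.

## 3. Cluster-Based DMPC

### 3.1 Cluster functions and rounding

The next two constructions are standard in dimension theory. We prove them to fix the constants and the information they use.

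**Lemma 1.** *Suppose $W_m(Y,S)\le D$ and $S\ge8m$. There are functions $\varphi_A:Y\to[0,1]$, each with a color in $\{1,\dots,m\}$, such that:*

1. *at every vertex, some $\varphi_A$ equals $1$;*
2. *every support has diameter at most $D+3S$, and distinct supports of one color are more than $S/(4m)$ apart;*
3. *the sum $u_a$ of the functions of color $a$ is $(8m/S)$-Lipschitz.*

*Moreover, $W_{m+1}(Y\boxtimes\mathbb Z,s)\le D+3S$ for $s\le S/(8m)$.*

*Proof.* For each part $P$ put $\psi_P=(1-\operatorname{dist}(\cdot,P)/S)_+$. At a vertex $y$, at most $m$ of these numbers are nonzero, and the largest is $1$. List them in decreasing order, padded with zeros. There is a first position $a\le m$ after which the list drops by at least $1/m$. Give $y$ the color $a$, and let $I(y)$ be the set of its $a$ leading parts. A *cluster* is a level set of $I$. It lies within $S$ of one part, so its diameter is at most $D+2S$.

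If $\operatorname{dist}(y,y')<S/(2m)$, the parts in $I(y)$ are still strictly leading at $y'$. If $y'$ also has color $a$, this forces $I(y')=I(y)$. Distinct clusters of one color are therefore at least $S/(2m)$ apart. The functions $\varphi_A=(1-8m\operatorname{dist}(\cdot,A)/S)_+$, indexed by the clusters, have the three properties.

For the last claim, label $(y,t)$ by the cluster of $y$ and the integer $\lfloor(t-2sa)/(2sm)\rfloor$, where $a$ is the color of $y$. A ball of radius $s$ meets at most one cluster of each color. In its time window the integer changes for only one color, and only once. $\square$

In particular,
$$\operatorname{asdim}\mathcal G\le\operatorname{asdim}(\mathcal G\boxtimes\mathbb Z)\le\operatorname{asdim}\mathcal G+1. \tag{2}$$

Let $Z$ be a bounded subset of a finite-dimensional normed space. An *$\varepsilon$-rounding* is a map $Z\to Z$ with finite image that moves points by at most $\varepsilon$. Its complex $\mathcal K_n$ has as simplices the subsets of the image with at most $n+1$ points and diameter at most $4\varepsilon$. Each simplex carries the $\ell^1$ distance between barycentric coordinates.

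**Lemma 2.** *Suppose $W_{n+1}(Y,S)\le D$. Let $F:Y\to Z$ change by at most $\varepsilon$ between vertices at distance at most $D+S$. There is a map $\beta:Y\to\mathcal K_n$ such that:*

1. *$\beta(y)$ is a convex combination, with weights independent of $F$, of rounded values of $F$ on $B(y,D+S)$, and these rounded values lie within $2\varepsilon$ of $F(y)$;*
2. *adjacent vertices are mapped into a common simplex, at distance at most $2(n+1)/S$.*

*Proof.* Choose a vertex in each part $P$, and let $n_P$ be the rounded value of $F$ there. Put $\psi_P=(S-\operatorname{dist}(\cdot,P))_+$ and
$$\beta(y)=\sum_P\psi_P(y)[n_P]\Big/\sum_P\psi_P(y).$$
Every part with nonzero weight at $y$ or at a neighbor of $y$ meets $B(y,S)$. There are at most $n+1$ such parts. Their points $n_P$ are within $2\varepsilon$ of $F(y)$, so they span a simplex. Across an edge the weight vector changes by at most $n+1$ in $\ell^1$, and its sum is at least $S$. This gives the distance bound. $\square$

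### 3.2 The committed plan

Take $\varepsilon=\min\{r,1\}/8$ and $Z=M\times[0,1]$. Round the two factors separately, with $e$ rounded to itself. Let $\mathcal K=\mathcal K_k$, and let $p:\mathcal K\to\mathbb R^\nu$ be the affine extension of the $M$-coordinate.

Let $\mathcal K^{0}$ and $\mathcal K^{1}$ be the subcomplexes spanned by the vertices whose second coordinate is at most $1/4$ and at least $3/4$, respectively. Let $\mathcal K^{e}$ be spanned by the vertices with $p=e$.

Prescribe the map $\Pi\circ p$ on $\mathcal K^0$ and the constant $e$ on $\mathcal K^1\cup\mathcal K^e$. These prescriptions agree on overlaps. Since $\dim\mathcal K\le k$ and $M$ is $(k-1)$-connected, they extend simplex by simplex to a continuous map $\mathcal K\to M$. Affine interpolation on a fine subdivision gives a map $\Phi:\mathcal K\to\mathbb R^\nu$, Lipschitz on each simplex, with
$$\operatorname{dist}(\Phi,M)\le\varepsilon,\qquad|\Phi-p|\le5\varepsilon\ \text{ on }\mathcal K^0,\qquad\Phi=e\ \text{ on }\mathcal K^1\cup\mathcal K^e. \tag{3}$$
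The map $\Phi$ is chosen once and does not depend on $G$ or $\theta$.

Suppose $W_{k+1}(G\boxtimes\mathbb Z,S)\le D$. Set $T_0=D+S$ and $H=\lceil T_0/\varepsilon\rceil$. Apply the formula of Lemma 2 to
$$F(i,t)=\bigl(q_i(0),\ \min\{1,(t/H)_+\}\bigr),$$
and put $y_i(t)=\Phi(\beta(i,t))$. The plan of agent $i$ is
$$x_i(t)=\Pi\Bigl(y_i(t)+\bigl(1-\tfrac tH\bigr)\bigl(q_i(0)-y_i(0)\bigr)\Bigr),\qquad0\le t\le H. \tag{4}$$

**Algorithm 1** (agent $i$).

1. Stay at rest for $T_0$ samples, and forward all initial configurations received.
2. Compute (4) from the configurations in $B(i,T_0)$.
3. Commit to $q_i(T_0+t)=x_i(t)$ for $0\le t\le H$, and to $e$ afterward.

## 4. Main Results

### 4.1 Certified warm start and recursive feasibility

**Theorem 1.** *There are $c,C$ such that the following holds whenever $S\ge C/\theta$ and $W_{k+1}(G\boxtimes\mathbb Z,S)\le D$. Suppose the agents start at rest, neighbors differ by at most $c\theta$, and agents within $T_0=D+S$ hops differ by at most $\varepsilon$. Then Algorithm 1 is admissible, satisfies (1) with $\theta/2$ in place of $\theta$, and brings every agent to rest at $e$ by time $CT_0$.*

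*In particular, it is a $(\theta,c\theta,\lceil CT_0\rceil)$-controller. It also succeeds from every rest state whose edge differences are at most $c/T_0$, however far apart distant agents are.*

*Proof.* The hypotheses and $H\ge T_0/\varepsilon$ allow Lemma 2 to be applied. Thus $y_i(t)$ changes by at most $C/S$ across an edge or a time step.

The vertices of $\beta(i,0)$ lie within $2\varepsilon$ of $(q_i(0),0)$. Hence $\beta(i,0)\in\mathcal K^0$, and (3) gives $|y_i(0)-q_i(0)|\le7\varepsilon$. The argument of $\Pi$ in (4) is therefore within $8\varepsilon\le r$ of $M$. Likewise $\beta(i,H)\in\mathcal K^1$. It follows that $x_i(0)=q_i(0)$ and $x_i(H)=e$.

Since $\Pi$ is Lipschitz and $H\ge S$,
$$|x_i(t)-x_j(t)|\le C\bigl(S^{-1}+|q_i(0)-q_j(0)|\bigr)\quad(ij\in E),\qquad|x_i(t+1)-x_i(t)|\le CS^{-1}.$$
With suitable constants in the hypotheses, these bounds are at most $\theta/2$ and $v$. Assumption 1 gives admissibility, and rest at time $T_0+H+1$. If all agents start at $e$, then $\beta$ takes values in $\mathcal K^e$, and no agent moves. The two final claims follow by decreasing $c$. $\square$

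The plan can then be improved in parallel by the budget mechanism of [3]. Let $\bar q_i$ denote the committed plans, and put
$$\rho_i=\tfrac12\min_{j:\,ij\in E}\ \min_t\bigl(\theta-|\bar q_i(t)-\bar q_j(t)|\bigr),$$
where $t$ ranges over the remaining samples. The first budgets are at least $\theta/4$.

**Corollary 1.** *In the setting of Theorem 1, suppose that at each sample after $T_0$ the agents exchange their committed plans. Each agent may then replace its plan by any admissible continuation that stays within $\rho_i$ of it and is at rest at $e$ from time $T_0+H+1$ on. These local problems are recursively feasible, (1) always holds, and the deadline is met.*

*Proof.* If the committed plans satisfy (1), then $\rho_i\ge0$, and each committed plan is feasible for its local problem. New plans on an edge differ at time $t$ by at most $|\bar q_i(t)-\bar q_j(t)|+\rho_i+\rho_j\le\theta$. Induction completes the proof. $\square$

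### 4.2 Direct lower bounds

**Lemma 3.** *There is $\varepsilon_0>0$ such that no rectangular grid $\Lambda$ on $[-1,1]^k$ of mesh at most $\varepsilon_0$ carries an array $P:\Lambda\times\{0,\dots,T\}\to M$ with all of these properties:*

- *$P=e$ at boundary nodes;*
- *values at adjacent nodes differ by at most $\theta_0$, and values at consecutive times by at most $\bar v$;*
- *$|P(\xi,0)-Q(\xi)|\le\varepsilon_0$ and $|P(\xi,T)-e|\le\bar v$ for all $\xi\in\Lambda$.*

*Proof.* Append $P(\cdot,T+1)=e$ and interpolate multilinearly. On each space-time cell, the values are within $k\theta_0+\bar v=r$ of one corner value, so $\Pi$ applies. For small $\varepsilon_0$, the interpolant at time $0$ is pointwise within $r$ of $Q$, so the segment between them also lies in the tube. Projection gives a homotopy from $Q$ to $e$ that fixes the boundary. This contradicts the choice of $Q$. $\square$

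**Proposition 1.** *Every $(\theta,\delta,T)$-controller satisfies the following bounds, whatever the value of $\delta>0$.*

1. *If $k=1$, then $T\ge\frac12\operatorname{diam}G$.*
2. *For every $k$, $\ T\ge\min\{\frac12\operatorname{diam}G,\ \frac{\theta_0}{4\theta}-\frac12\}$.*
3. *If $G$ is the grid graph on $\prod_{a=1}^n\{0,\dots,\ell_a\}$, with $\ell_1\ge\dots\ge\ell_n\ge1$ and $n\ge k$, then $T\ge\ell_k/2$.*

*Proof.* For the first two parts, suppose $\operatorname{diam}G>2T$, and take $i,j$ at distance $2T+1$. For $y,y'\in M$ with $|y-y'|\le\delta$, the *mixed state* equals $y$ on $B(i,T)$ and $y'$ elsewhere. From this state, agent $i$ moves as it does from the constant state $y$, and agent $j$ moves as it does from the constant state $y'$.

*Part 1.* Join the successive configurations of an agent, and finally $e$, by projected segments. For two neighbors, bilinear interpolation stays in the tube. The path of one is thus homotopic, with fixed endpoints, to the projected segment between their initial points followed by the path of the other.

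For a constant state $y$, all agents therefore define the same class $\gamma(y)$ of paths from $y$ to $e$. Following a path in $G$ from $i$ to $j$ in the mixed state gives $\gamma(y)=[yy']\,\gamma(y')$. Iterating along a fine subdivision of any loop in $M$ shows that the loop is contractible. This contradicts $k=1$.

*Part 2.* In every run, agents $i$ and $j$ stay within $(2T+1)\theta$ of each other. Apply this to the mixed state and to the constant state $y'$. The trajectories of $i$ from the constant states $y$ and $y'$ then differ by at most $2(2T+1)\theta$. Let $P(\xi,\cdot)$ be the trajectory of $i$ from the constant state $Q(\xi)$, on a sufficiently fine grid. Lemma 3 forces $2(2T+1)\theta>\theta_0$.

*Part 3.* Suppose $T<\ell_k/2$. Let $\xi_b=-1+2b/N$ for $0\le b\le N$, with $N$ large. To each cell $\prod_{a\le k}[\xi_{b_a},\xi_{b_a+1}]$ assign an initial state. In it, the agent with coordinates $x$ starts at $Q(\xi_{j_1},\dots,\xi_{j_k})$, where $j_a$ is the even element of $\{b_a,b_a+1\}$ if $x_a<\ell_a/2$, and the odd element otherwise. For large $N$, this state has diameter at most $\delta$.

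Place a scaled copy of the face $\{x_a=0\text{ for }a>k\}$ on the cell, with $x_a=0$ at the end of even index and $x_a=\ell_a$ at the end of odd index. Copies on adjacent cells are mirror images. Since $T<\ell_a/2$, an agent on their common side sees the same data in both states. The trajectories thus define a single array $P$ on a grid in $[-1,1]^k$. Agents placed on the outer boundary see only $e$, so they stay there. For large $N$, this contradicts Lemma 3. $\square$

### 4.3 From a controller to a partition

In this subsection, $k\ge2$ and $\pi_k(M)$ is infinite. A general network need not contain a cube, so a different argument is needed. A partition has too many parts meeting at a point when a certain vector of cluster scores vanishes there. We feed these scores to the controller as an initial state, and use its response to remove the zeros.

On $\Sigma=\{(g,\zeta)\in\mathbb R^k\times\mathbb R:\|(g,\zeta)\|\ge1\}$ define
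$$\bar Q(g,\zeta)=\begin{cases}Q(g),&\zeta\le-1,\\ e,&\zeta>-1.\end{cases}$$
This map is continuous. On the boundary of $[-1,1]^{k+1}$ it equals $Q$ on one face and $e$ on the others. Hence $\bar Q^*\alpha$ generates $H^k(\Sigma;\mathbb Z)$.

We use Hopf's extension theorem [8, Section 8.1] in the following form. Let $(X,X')$ be a finite simplicial pair with $\dim X\le d+1$, where $d\ge1$. A map $f:X'\to S^d$ extends over $X$ if and only if the coboundary of the pullback of a generator of $H^d(S^d;\mathbb Z)$ vanishes in $H^{d+1}(X,X';\mathbb Z)$.

Fix $d\ge k$. Write $z\in\mathbb R^{d+1}$ as $(z',z'')$ with $z'=(g,\zeta)\in\mathbb R^{k+1}$, and put
$$Z=\bigl\{(z,p)\in[-4,4]^{d+1}\times M:\ p=\bar Q(z')\text{ whenever }\|z'\|\ge2\bigr\}.$$
For a rounding of $Z$, extend the coordinates $z$ and $p$ affinely over $\mathcal K=\mathcal K_{d+1}$. Let $\mathcal K'$ and $\mathcal K''$ be the subcomplexes spanned by the vertices with $\|z'\|\ge3$ and $\|z''\|\ge3$, respectively.

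**Lemma 4.** *There are $\varepsilon_1\in(0,1/8]$, an $\varepsilon_1$-rounding of $Z$, and a map $\Psi:\mathcal K\to\mathbb R^{d+1}$ that is Lipschitz on each simplex, satisfies $1\le\|\Psi\|\le4$, and equals $z$ on $\mathcal K'\cup\mathcal K''$.*

*Proof.* Choose $\varepsilon_1\le\min\{1/8,r/4\}$ so small that $\bar Q$ varies by at most $r$ on subsets of $\Sigma\cap[-4,4]^{k+1}$ of diameter at most $4\varepsilon_1$. Then $\Pi\circ p$ is defined on all of $\mathcal K$. Also $\|z'\|\ge2$ on $\mathcal K'$, and $\|z''\|\ge2$ on $\mathcal K''$.

On $\mathcal K'$, the point $p$ is a convex combination of values of $\bar Q$ that lie within $r$ of $\bar Q(z')$. Projecting the segment between $p$ and $\bar Q(z')$ shows that $\Pi\circ p$ and $\bar Q\circ z'$ are homotopic on $\mathcal K'$. Thus the pullback under $z'$ of the generator $\bar Q^*\alpha$ is the restriction of the class $(\Pi\circ p)^*\alpha$ on $\mathcal K$, and its coboundary vanishes.

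Let $\omega_n$ generate $H^n(\mathbb R^n,\mathbb R^n\setminus0;\mathbb Z)$. We have shown that $z'^*\omega_{k+1}=0$ in $H^{k+1}(\mathcal K,\mathcal K')$. Since $\omega_{d+1}=\pm\omega_{k+1}\times\omega_{d-k}$,
$$z^*\omega_{d+1}=\pm z'^*\omega_{k+1}\smile z''^*\omega_{d-k}=0\quad\text{in }H^{d+1}(\mathcal K,\mathcal K'\cup\mathcal K'').$$
When $d=k$, the second factor is $1$ and $\mathcal K''$ is empty.

By Hopf's theorem, the restriction of $z$ to $\mathcal K'\cup\mathcal K''$ extends to a map $\mathcal K\to\mathbb R^{d+1}\setminus0$. Retract it radially into the shell $2\le\|\cdot\|\le4$, and then interpolate it affinely on a fine subdivision. Neither operation changes it on $\mathcal K'\cup\mathcal K''$. $\square$

**Lemma 5.** *For each $d\ge k$ there is $C_1\ge1$ with the following property. Suppose $G$ has a $(\theta,\delta,T)$-controller and $L\ge C_1T/\delta$. Let $Y$ be $G$ or $G\boxtimes\mathbb Z$. Let $z=(g,\zeta,z''):Y\to\mathbb R^{d+1}$ be $(1/L)$-Lipschitz, with $g$ depending only on the agent. If a scale $s'$ satisfies*
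$$C_1\theta\,\bigl(W_{d+2}(Y,s')+s'\bigr)\le1, \tag{5}$$
*then there is a $(C_1/s')$-Lipschitz map $\Delta:Y\to\mathbb R^{d+1}$ with*
$$\|\Delta\|\le8,\qquad\|z+\Delta\|\ge\tfrac12,\qquad\Delta=0\ \text{ wherever }\|z\|\ge4. \tag{6}$$

*Proof.* Put $f=Q\circ g$. For large $C_1$, we have $L\ge T$, and the edge differences of $f$ are at most $\delta/(2T+1)$.

The state $f$ may have large diameter, so we apply the controller locally. Let $P(i,t)$ be the trajectory of agent $i$ from the state that equals $f$ on $B(i,T)$ and $f(i)$ elsewhere. This state has diameter at most $\delta$. For an edge $ij$, so does the state that equals $f$ on $B(i,T)\cup B(j,T)$ and $f(i)$ elsewhere. By locality, both agents follow $P$ from that state. Hence
$$|P(i,t)-P(j,t)|\le\theta\qquad(ij\in E,\ 0\le t\le T).$$
If $\|g(i)\|\ge2$, then $f=e$ on $B(i,T)$, and so $P(i,\cdot)=e$.

Append $P(i,T+1)=e$, interpolate linearly in time, and apply $\Pi$. Rescale the time interval $[0,T+1]$ to $[-1,1]$, and extend by constants. This gives $\eta:V\times\mathbb R\to M$ with
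$$|\eta(i,\zeta)-\eta(j,\tilde\zeta)|\le C\bigl(\theta\operatorname{dist}(i,j)+T|\zeta-\tilde\zeta|\bigr),$$
and $\eta(i,\zeta)=\bar Q(g(i),\zeta)$ whenever $\|(g(i),\zeta)\|\ge2$.

Let $\hat z$ be $z$ with each coordinate clipped to $[-4,4]$. For a vertex $y$ of $Y$ with agent $i$, set
$$F(y)=\bigl(\hat z(y),\ \eta(i,\zeta(y))\bigr).$$
Clipping does not change $\bar Q$, so $F(y)\in Z$. Since $T/L\le\theta$, the map $F$ is $C\theta$-Lipschitz. For large $C_1$, condition (5) allows Lemma 2 to be applied with $n=d+1$, scale $s'$ and $\varepsilon=\varepsilon_1$. Let $\beta$ be the resulting map, and define
$$\Delta(y)=\Psi(\beta(y))-z(\beta(y)),$$
where the last $z$ is the affine coordinate on $\mathcal K$. This map is $(C/s')$-Lipschitz and bounded by $8$.

If $\|z(y)\|\ge4$, the vertices of $\beta(y)$ all lie in $\mathcal K'$ or all lie in $\mathcal K''$, so $\Delta(y)=0$. Otherwise $z(\beta(y))$ is within $2\varepsilon_1$ of $z(y)$, and $\|z(y)+\Delta(y)\|\ge1-2\varepsilon_1\ge1/2$. $\square$

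**Theorem 2.** *Let $k\ge2$, let $\pi_k(M)$ be infinite, and let $m\ge k$. There is $C$ with the following property. Suppose $G$ has a $(\theta,\delta,T)$-controller, and a scale $s$ satisfies*
$$C\theta\,\bigl(W_{m+1}(G,Cs)+s\bigr)\le1. \tag{7}$$
*Then, with $S=\lceil CT/\delta\rceil$,*
$$W_m(G,s)\le W_{m+1}(G,S)+3S\qquad\text{if }m>k, \tag{8}$$
$$W_{k+1}(G\boxtimes\mathbb Z,s)\le W_{k+1}(G,S)+3S\qquad\text{if }m=k. \tag{9}$$

*Proof.* If $m>k$, take $Y=G$ and $d=m-1$. If $m=k$, take $Y=G\boxtimes\mathbb Z$ and $d=k$. Put
$$L=\lceil C_1T/\delta\rceil,\qquad s'=\lceil8(C_1+1)s\rceil.$$
For large $C$, (7) implies (5). This is immediate when $m>k$, and follows from the last claim of Lemma 1 when $m=k$. We also have $S\ge512(m+1)L$ and $L\ge1/\theta\ge s'$.

Apply Lemma 1 to $G$ at scale $S$ with $m+1$ colors. Each function $32u_a$ is $(1/(2L))$-Lipschitz. Supports of one color are more than $2s$ apart.

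*Case $m>k$.* Apply Lemma 5 to $z=\bigl(32(u_a-u_{m+1})\bigr)_{a\le m}$. Define scores
$$w_a=32u_a+\Delta_a\quad(a\le m),\qquad w_{m+1}=32u_{m+1}. \tag{10}$$
At each vertex choose a color $a$ with the largest score. That score is at least $24$, so $u_a>0$ there. Label the vertex by the unique support of color $a$ that contains it. The label classes have diameter at most $W_{m+1}(G,S)+3S$.

A ball of radius $s$ contains at most one label of each color. On the ball, each score differs from its value at the center by at most $(C_1+1)s/s'\le1/8$. If all $m+1$ colors occurred, all scores at the center would be within $1/4$ of each other. This would give $\|z+\Delta\|\le1/4$ there, contrary to (6). Hence (8) holds.

*Case $m=k$.* Apply Lemma 5 to
$$z(i,t)=\Bigl(\bigl(32(u_a(i)-u_{k+1}(i))\bigr)_{a\le k},\ t/L\Bigr).$$
The perturbation vanishes for $|t|\ge4L$. Repeat it in $t$ with period $32L$, and call the result $\Delta$ again. Its bound and Lipschitz constant are unchanged. Define scores by (10), and a perturbed clock by $\tau=t/L+\Delta_{k+1}$. For every integer $n$,
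$$\max\Bigl\{\max_{a\le k}|w_a-w_{k+1}|,\ |\tau-32n|\Bigr\}\ge\tfrac12. \tag{11}$$
Indeed, this is (6) when $|t/L-32n|\le16$, and otherwise $|\tau-32n|\ge8$.

Choose a color $a$ and a support as in the first case. Label $(i,t)$ by that support together with the integer
$$\left\lfloor\frac{\tau-32a}{32(k+1)}\right\rfloor.$$
A label class has spatial diameter at most $W_{k+1}(G,S)+3S$. Its time extent is at most $(32k+48)L\le S$.

On a ball of radius $s$, the scores and the clock differ from their central values by at most $1/8$. Two labels of color $a$ can occur only if the central clock value is within $1/8$ of $32(a+(k+1)\mathbb Z)$. This happens for at most one color, which then has at most two labels. A ball with $k+2$ labels would therefore contain all $k+1$ colors, and its central clock value would be within $1/8$ of a multiple of $32$. This contradicts (11), and (9) follows. $\square$

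### 4.4 The dimension criterion

**Theorem 3.** *Let $\mathcal G$ be a family of finite connected graphs, and let Assumption 1 hold.*

1. *If $\operatorname{asdim}(\mathcal G\boxtimes\mathbb Z)\le k$, then $\mathcal G$ is scalable.*
2. *Suppose either that $k=1$, or that $\pi_k(M)$ is infinite and $\operatorname{asdim}\mathcal G<\infty$. Then*
$$\boxed{\ \mathcal G\text{ is scalable}\iff\operatorname{asdim}(\mathcal G\boxtimes\mathbb Z)\le k.\ }$$

*Proof.* For the first part, apply Theorem 1 with $S=\lceil C/\theta\rceil$ and $D=\sup_GW_{k+1}(G\boxtimes\mathbb Z,S)$.

Now let $\mathcal G$ be scalable. If $k=1$, Proposition 1 bounds the diameters of its graphs. Cutting only the time axis, into intervals of length $2s$, gives $\operatorname{asdim}(\mathcal G\boxtimes\mathbb Z)\le1$.

Let $k\ge2$, and choose $m\ge k$ with $\operatorname{asdim}\mathcal G\le m$. Fix $s$. Since $W_{m+1}(G,Cs)$ is bounded over the family, a single small $\theta$ satisfies (7) for all $G$. Scalability supplies $\delta$ and $T$, and hence $S$, independently of $G$.

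If $m>k$, then (8) bounds $W_m(G,s)$ uniformly. As $s$ was arbitrary, $\operatorname{asdim}\mathcal G\le m-1$. Repeating this step gives $\operatorname{asdim}\mathcal G\le k$. The same choice of parameters with $m=k$, followed by (9), bounds $W_{k+1}(G\boxtimes\mathbb Z,s)$ for every $s$. $\square$

Under the hypotheses of the second part, if any controller scales, then Algorithm 1 does. It then also gives exact arrival and needs only neighbors to start close together.

By (2), $\operatorname{asdim}\mathcal G\le k-1$ is always sufficient. We keep the time axis in the criterion because multiplication by a line need not raise the asymptotic dimension of a metric space [9].

**Corollary 2.** *Let $M$ be any closed manifold as in Section 2, and suppose $\operatorname{diam}G\ge1/\theta$.*

1. *For a grid with sides $\ell_1\ge\dots\ge\ell_n\ge1$, with $\ell_k:=0$ if $n<k$,*
$$c\,(\ell_k+1/\theta)\le T^\star(G,\theta)\le C\,(\ell_k+1/\theta).$$
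2. *Suppose $G$ excludes a fixed graph as a minor and $k\ge3$, or excludes a fixed planar graph as a minor and $k=2$. Then $c/\theta\le T^\star(G,\theta)\le C/\theta$, where $C$ also depends on the excluded graph.*

*The upper bounds hold without the condition on the diameter, and with $\delta=c\theta$.*

*Proof.* The lower bounds follow from Proposition 1 and $T\ge1$.

For a grid, use bricks in the first $\min\{k-1,n\}$ coordinates and leave the others undivided. This gives $W_k(G,S)\le C(S+\ell_k)$. For the second part, Liu [10, Theorems 1.3 and 1.4] proved that graphs excluding a fixed minor have Assouad–Nagata dimension at most $2$, and at most $1$ if the minor is planar. In our notation, these results give $W_3(G,S)\le CS$ and $W_2(G,S)\le CS$, respectively. Lemma 1 and Theorem 1 yield the upper bounds. $\square$

## 5. Spacecraft Formation Study

### 5.1 Model and sign certificates

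We use the attitude model of [3] without its chart constraint:
$$\Omega_i^+=\Omega_i+hJ^{-1}(\tau_i-\Omega_i\times J\Omega_i),\qquad R_i^+=R_i\operatorname{Exp}(h\Omega_i^+).$$
Torques lie in a box around the origin, and $|\Omega_i|\le\Omega_{\max}$. Positions are held fixed. With $d_R$ the rotation-angle distance, the edge constraint is
$$d_R(R_i^\top R_j,\ R_{i,d}^\top R_{j,d})\le\theta_{\max}.$$
For the errors $E_i=R_iR_{i,d}^\top$, bi-invariance turns it into $d_R(E_i,E_j)\le\theta_{\max}$.

Any sequence of attitudes with steps of angle at most $\gamma$ is realized from rest with $|\Omega_i|\le\gamma/h$ and $|\tau_i|\le\lambda_{\max}(J)(2\gamma+\gamma^2)/h^2$. Assumption 1 therefore holds when $h\Omega_{\max}$ is small.

If the agents know only the matrices $E_i$, then $M=\mathrm{SO}(3)$ and $k=1$. Only families of bounded diameter are scalable.

Suppose instead that each agent stores a unit quaternion $q_i$ for $E_i$, propagates it continuously, and starts with $q_i^\top q_j>0$ on every edge. The sign is a one-bit certificate that neighbors can check. Now $M=S^3$ and $k=3$, and we may take $r=0.9$ and $\bar v=1/4$.

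Put $\theta=2\sin(\theta_{\max}/4)$. The edge constraint reads $\min_\pm|q_i\pm q_j|\le\theta$. In one sample $|q_i-q_j|$ changes by at most $1/2$, so the minimizing sign cannot switch along a feasible motion. The certificate is thus preserved, and the constraint is exactly (1). The values $h=0.14$, $\Omega_{\max}=1.3$ and $\theta_{\max}=0.4$ of [3] give steps below $\bar v$ and $\theta<\theta_0$.

Both $e$ and $-e$ represent the target attitude, but accepting either does not help.

**Proposition 2.** *For $M=S^3$, relax the terminal condition of Definition 1 to $\min_\pm|q_i(T)\pm e|\le\bar v$. If $\operatorname{diam}G>2T$, every run still ends near $e$. The scalable families are therefore unchanged.*

*Proof.* Since $2\bar v+\theta<2$, all agents in a run end with the same sign. Take $i,j$ more than $2T$ apart. Given an initial state, keep it on $B(i,T)$ and replace it by $q_i(0)$ elsewhere. Locality at $i$ and at $j$ shows that the given state has the same final sign as the constant state $q_i(0)$. The mixed states of Proposition 1 show that constant states within $\delta$ of each other have the same final sign. The sphere is connected, and the constant state $e$ has sign $+$. Finally, graphs of diameter at most $2T$ are covered uniformly by Theorem 1. $\square$

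### 5.2 Physical formations

**Proposition 3.** *Let $\mathcal G$ consist of connected formations in $\mathbb R^3$ in which all agents are at least $d_{\rm safe}>0$ apart and all links have length at most $d_{\rm comm}$. Then $\operatorname{asdim}\mathcal G\le3$. If each formation lies in a slab of a fixed thickness, then $\operatorname{asdim}\mathcal G\le2$.*

*Proof.* Partition space into bricks of diameter $O(s)$ so that a Euclidean ball of radius $sd_{\rm comm}$ meets at most four of them. In a slab, planar bricks reduce four to three. Each brick contains $O(s^3)$ agents. Within each brick, take the equivalence classes generated by $\operatorname{dist}(i,j)\le2s$. These classes have hop diameter $O(s^4)$. A hop ball of radius $s$ meets at most one class in each brick. $\square$

Theorem 3 thus decides scalability for every such family. With sign certificates, all formations in a slab of fixed thickness are scalable, whatever their links. Table 1 adds the pointing problem on $S^2$, for any model satisfying Assumption 1.

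**Table 1.** Criteria for physical formations, and optimal times on an array with sides $\ell_1\ge\ell_2\ge\ell_3\ge1$ at fixed $\theta$.

| Configuration | $M$ | $k$ | Scalable exactly when | Optimal time |
|---|---|---|---|---|
| Rotation matrix | $\mathrm{SO}(3)$ | 1 | diameters are bounded | $\Theta(\ell_1)$ |
| Pointing direction | $S^2$ | 2 | $\operatorname{asdim}(\mathcal G\boxtimes\mathbb Z)\le2$ | $\Theta(\ell_2)$ |
| Signed quaternion | $S^3$ | 3 | $\operatorname{asdim}(\mathcal G\boxtimes\mathbb Z)\le3$ | $\Theta(\ell_3)$ |

### 5.3 A planner with one bit per cluster

On two-dimensional networks, the map $\Phi$ can be replaced by a formula. Suppose $W_3(G,S)\le D$, and apply Lemma 1 with three colors. Assign color $a$ to the $a$th imaginary quaternion coordinate.

In each support, one agent broadcasts the sign $\sigma_A\in\{\pm1\}$ of that coordinate of its initial quaternion, with zero counted as positive. After $D+3S$ samples, agent $i$ forms the pure quaternion $w_i$ whose $a$th coordinate is $\sum_{A\text{ of color }a}\sigma_A\varphi_A(i)$. For $0\le t\le H$, its plan is
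$$b_i(t)=\bigl(1-\tfrac tH\bigr)q_i(0)+\tfrac tH\,e,\qquad n_i(t)=b_i(t)+\bigl(1-|b_i(t)|\bigr)w_i,\qquad x_i(t)=\frac{n_i(t)}{|n_i(t)|}. \tag{12}$$

**Proposition 4.** *Let $S\ge672/\theta$ and $H\ge24/v$. Suppose the agents start at rest, neighbors differ by at most $\theta/48$, and agents within $D+3S$ hops differ by at most $1/12$. Then (12) is an admissible motion from $q_i(0)$ to $e$, with edge differences at most $\theta/2$ and $|x_i(t)-e|\le6|q_i(0)-e|$.*

*Proof.* If $w_i^a\ne0$, its sign $\sigma$ satisfies $\sigma b_i^a\ge-1/12$. For each imaginary coordinate, therefore,
$$|n_i^a|\ge|b_i^a|-\tfrac16+(1-|b_i|)\,|w_i^a|.$$
Some $|w_i^a|$ equals $1$. Summing over all four coordinates shows that the $\ell^1$ norm of $n_i$ is at least $|b_i|-\frac12+1-|b_i|=\frac12$. Hence $|n_i|\ge1/4$.

We use the inequality $\bigl|n/|n|-n'/|n'|\bigr|\le|n-n'|/\sqrt{|n||n'|}$. We have $|w_i|\le\sqrt3$, and each coordinate of $w_i$ changes by at most $24/S$ across an edge. Thus, on edges,
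$$|x_i(t)-x_j(t)|\le12|q_i(0)-q_j(0)|+168/S\le\theta/2,$$
and similarly $|x_i(t+1)-x_i(t)|\le24/H\le v$. The endpoints are correct because $|b_i|=1$ at $t=0$ and $t=H$. Finally, $|n_i-e|\le3|b_i-e|\le3|q_i(0)-e|$, and normalization at most doubles this bound. $\square$

The prediction horizon $H$ here depends on neither the network nor the tolerance.

## 6. Discussion

### 6.1 Relation to earlier work

The budget scheme of [3] preserves a feasible plan. Theorem 3 concerns when the first plan can be produced in size-independent time.

Hybrid feedback achieves global synchronization of attitudes [11] and poses [12] on trees. Markdahl [13] shows that a nontrivial fundamental group makes gradient synchronization multistable. Those results concern convergence under particular feedback laws, whereas the lower bounds here cover every deterministic controller.

In distributed computing, the solvability of approximate agreement on a complex has been related to the topological connectivity of that complex [14, 15]. Topological methods also give round lower bounds in failure-free networks [16]. The mixed states in Proposition 1 are the usual indistinguishability argument from that field.

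The geometric tools also have precedents. Theorem 1 follows the method of extending Lipschitz maps through the nerve of a cover [17]. Finite asymptotic dimension is characterized by extensions of slowly varying maps to spheres [18]. Lowering dimension through a vanishing cohomology class is the method of Alexandroff's theorem, whose large-scale version is due to Dranishnikov [9].

What is new is the equivalence with distributed control. Its main step, Lemma 5, uses the elapsed time of an arbitrary controller as one coordinate of the extension problem. This is why no bound on $T$ in terms of $\theta$ is needed.

### 6.2 Communication and computation

The partition is computed offline from $G$. Algorithm 1 needs one rounded configuration from each nearby part, and the planner (12) needs one bit from each of at most three clusters. Neither solves an optimization problem online. Any local MPC cost can afterward be optimized within the budgets of Corollary 1.

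### 6.3 Scope and extensions

The results assume exact execution, a fixed known graph, synchronous messages and initial rest. Constraints are imposed at the sampling instants. Proposition 2 also exposes a cost of scalability: a large formation whose stored quaternions all equal $-e$ must turn to $e$, although it already has the target attitude.

Two cases of the converse remain open here.

- For $k\ge2$ and finite $\pi_k(M)$, we prove sufficiency and the sharp rates of Corollary 2, but no general criterion.
- For $k\ge2$, we do not know whether a family of infinite asymptotic dimension can be scalable. The corresponding question for extensions to spheres is recorded as open in [18].

Neither case arises for the formations of Section 5.2.

## 7. Conclusion

For fully actuated agents starting at rest, a global warm start can be built in size-independent time when the space-time dimension of the network family is at most the first nontrivial homotopy degree of the manifold. For spheres and compact simply connected Lie groups, on families of finite asymptotic dimension, no deterministic controller succeeds on any other family. For attitude formations with consistent quaternion signs, layers of fixed thickness scale and growing cubic arrays do not.
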